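# Closed-form cooperation thresholds on weighted hypergraphs under weak selection, with sharp error bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Cooperation often takes place in overlapping groups, which are naturally described by a hypergraph. For public goods games under weak selection, the critical enhancement factor can be computed exactly from meeting times of random walks, but its closed forms on heterogeneous hypergraphs have rested on a mean-field approximation. Here we give closed forms with proved error bounds for five updating rules on every connected weighted hypergraph. Their numerators and denominators are accurate to $O(\theta/(g\gamma))$, where $\theta$ is the mean two-step return probability, $g$ the smallest order and $\gamma$ the spectral gap. The constant does not depend on population size, weights or hyperdegrees. If $g\gamma$ is large and the denominator is not nearly cancelled by its finite-size term, the relative error of the threshold is $O(1/(g\gamma))$, and this order is optimal. Three of our formulas agree with the mean-field ones. The other two mean-field formulas can fail when orders are mixed, even in the limit where ours become exact. We also refine the formulas for sparse hypergraphs and prove a complete ranking of the five rules when all groups have the same size.

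## Introduction

Whether cooperators can invade a population depends on who interacts with whom and on how strategies are copied [1,2]. Wang et al. [3] studied this question for public goods games (PGGs) on hypergraphs. For five updating rules they expressed the threshold for cooperation through a few structural statistics. Their derivation, like that of its sequel [4], neglects correlations between neighbors and is supported by simulations. Exact conditions are available from coalescent theory, both on graphs [2,5] and for group interactions [6–9]. They are implicit in a linear system, whose pairwise version can be solved in near-cubic time [10]. Other recent closed forms concern homogeneous hypergraphs [9,11,12].

The missing link is an estimate of *remeeting times*. Fotouhi et al. [13] proposed, as an approximation on graphs, to treat them as equal at all vertices. Meeting times have been estimated under conditions on symmetry, degrees or singular values, and on random graph ensembles [14–17]. We know of no earlier error bound for the closed-form thresholds that covers arbitrary weights and hyperdegrees. Here we prove such a bound, show that its order is optimal, and find that two of the five formulas of [3] need a correction.

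We use the model of [3]. The population is a finite connected hypergraph with $N$ vertices. A hyperedge $e$ has weight $w_e>0$ and order $g_e\ge2$, and vertex $i$ has hyperdegree $k_i=\sum_{e\ni i}w_e$. We write $g=\min_e g_e$ and call the hypergraph *uniform* if all orders equal $g$. Every hyperedge hosts a PGG with unit cost and enhancement factor $r$. Let $s_i=1$ for a cooperator and $s_i=0$ for a defector, and let a bar denote the average over a hyperedge. Payoff and fitness are

$$f_i=r\sum_{e\ni i}\frac{w_e}{k_i}\bar s_e-s_i,\qquad F_i=1+\delta f_i .$$

In each round, a uniformly chosen vertex revises its strategy. The five rules are higher-order death-birth (HDB), higher-order imitation (HIM), higher-order pair comparison (HPC), group inner comparison (GIC) and group mutual comparison (GMC).

Let $\rho_{\rm C}$ be the fixation probability of one uniformly placed cooperator. We seek the critical value $r^*$ above which $\rho_{\rm C}>1/N$ under weak selection. Throughout, weak selection means $\delta\to0^+$ on a fixed hypergraph.

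## Results

### Random walks and the exact condition

The hypergraph carries a walk $\hat P$ with self-loops and a walk $\tilde P$ without them:

$$\hat p_{ij}=\sum_{e\ni i,j}\frac{w_e}{k_ig_e},\qquad \tilde p_{ij}=\sum_{e\ni i,j}\frac{w_e}{k_i(g_e-1)}\quad(j\ne i),\qquad \tilde p_{ii}=0 .$$

Both are reversible with respect to $\pi_i=k_i/\sum_jk_j$. Following [3], put

$$p^{(n,m)}_{ij}=(\tilde P^n\hat P^m)_{ij},\qquad \theta^{(n,m)}=\sum_i\pi_ip^{(n,m)}_{ii},\qquad \tilde N=\Big(\sum_i\pi_i^2\Big)^{-1}.$$

We abbreviate $h_i=\hat p_{ii}$, $\vartheta_i=p_{ii}^{(2,0)}$ and $\theta=\theta^{(2,0)}$. The mean order $\langle g\rangle=\sum_ew_eg_e/\sum_ew_e$ satisfies $\sum_i\pi_ih_i=1/\langle g\rangle$.

| Rule | Probability that the revising vertex $i$ copies $j$ | $P$ | $c_i$ | $b_i$ |
|---|---|---|---|---|
| HDB | $\tilde p_{ij}F_j/(\tilde PF)_i$ | $\tilde P$ | $1-2\pi_i$ | $h_i+p^{(1,1)}_{ii}-2\pi_i$ |
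| HIM | $\hat p_{ij}F_j/(\hat PF)_i$ | $\hat P$ | $1+h_i-2\pi_i$ | $h_i+p^{(0,2)}_{ii}-2\pi_i$ |
| HPC | $\tilde p_{ij}F_j/(F_i+F_j)$ | $\tilde P$ | $1-\pi_i$ | $h_i-\pi_i$ |
| GIC | $\sum_{e\ni i,j}\dfrac{w_eF_j}{k_ig_e\bar F_e}$ | $\hat P$ | $1-\pi_i$ | $h_i-\pi_i$ |
| GMC | $\sum_{e\ni i,j}\dfrac{w_e\bar F_e}{k_i(g_e-1)(\hat PF)_i}$, $j\neq i$ | $\tilde P$ | $h_i-\pi_i$ | $p^{(0,2)}_{ii}-\pi_i$ |

**Table 1. The five rules of [3],** with their replacement walks $P=(p_{ij})$, local costs $c_i$ and local benefits $b_i$.

Fix a rule. Its spectral gap $\gamma$ is one minus the second largest eigenvalue of $P$. Run two independent walks with kernel $P$ from $i$ and $j$, each stepping at rate one, and let $\mathcal T_{ij}$ be their first meeting time. Define

$$\tau(i,j)=2\,\mathbb E\mathcal T_{ij},\qquad \tau_i=1+\sum_jp_{ij}\tau(i,j),\qquad M=\sum_i\pi_i\tau_i,\qquad \omega_i=\frac{\pi_i\tau_i}{M}.$$

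The $\tau_i$ are the remeeting times of [2]. The coalescent method of [2,5] leads to

$$\rho_{\rm C}=\frac1N+\frac{\delta M}{2N}\,(rb^*-c^*)+O(\delta^2),\qquad c^*=\sum_i\omega_ic_i,\quad b^*=\sum_i\omega_i(b_i+\xi_i).\tag{1}$$

The term $\xi_i$ vanishes except for HDB on non-uniform hypergraphs. In that case it is given by (13) and satisfies

$$|\xi_i|\le4\vartheta_i/g.\tag{2}$$

Both statements are proved in Methods. When $b^*>0$, the exact threshold is $r^*=c^*/b^*$.

### Closed-form thresholds on any hypergraph

The weights $\omega_i$ depend on the whole hypergraph. We replace them by explicit ones:

$$\omega_i^\circ=\frac{\pi_i(1-p_{ii})}{\sum_j\pi_j(1-p_{jj})},\qquad c^\circ=\sum_i\omega_i^\circ c_i,\qquad b^\circ=\sum_i\omega_i^\circ b_i,\qquad r^\circ=\frac{c^\circ}{b^\circ}.\tag{3}$$

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every connected weighted hypergraph and each of the five rules.*

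*(a)* $\sum_i|\omega_i-\omega_i^\circ|\le C\theta/\gamma$.

*(b)* $|b^*-b^\circ|+|c^*-c^\circ|\le C\theta/(g\gamma)$.

*(c) If $\tilde Nb^\circ\ge1$ and $g\gamma\ge C$, then $b^*>0$ and*

$$\Big|\frac{r^*}{r^\circ}-1\Big|\le\frac{C}{g\gamma}.$$

The first hypothesis in (c) keeps the denominator away from cancellation. It reads $\tilde N\ge2\langle g\rangle$ for HPC and $\tilde N\theta^{(0,2)}\ge2$ for GMC.

Only the *mean* return probability enters the theorem, so hubs, leaves and arbitrarily small weights are allowed. One always has $\theta\le1/(g-1)$. On an unweighted uniform hypergraph whose hyperedges pairwise share at most one vertex, $\theta=1/((g-1)\langle k\rangle)$ for any hyperdegree distribution with mean $\langle k\rangle$. For ordinary weighted graphs, part (a) bounds the error of the approximation in [13].

For HDB, HPC and GMC we have $\omega^\circ=\pi$, and (3) gives the formulas of [3]:

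$$r^\circ_{\rm HDB}=\frac{\tilde N-2}{\tilde N/\langle g\rangle+\tilde N\theta^{(1,1)}-2},\qquad r^\circ_{\rm HPC}=\frac{\tilde N-1}{\tilde N/\langle g\rangle-1},\qquad r^\circ_{\rm GMC}=\frac{\tilde N/\langle g\rangle-1}{\tilde N\theta^{(0,2)}-1}.$$

For the other two rules it gives

$$r^\circ_{\rm HIM}=\frac{\sum_i\pi_i(1-h_i)(1+h_i-2\pi_i)}{\sum_i\pi_i(1-h_i)(h_i+p^{(0,2)}_{ii}-2\pi_i)},\qquad r^\circ_{\rm GIC}=\frac{\sum_i\pi_i(1-h_i)(1-\pi_i)}{\sum_i\pi_i(1-h_i)(h_i-\pi_i)}.$$

The corresponding formulas of [3] lack the factor $1-h_i$, which cancels on uniform hypergraphs.

### Mixed orders separate GIC from HPC

The factor $1-h_i$ cannot be omitted in general. Take two blocks of $n\ge4$ vertices and three families of hyperedges: all pairs in the first block, all 4-sets in the second, and all pairs joining the blocks. Give equal weights within each family, so that every vertex receives hyperdegree $\alpha=n^{-1/2}$ from the joining pairs and $1-\alpha$ from its own block.

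Here $\pi$ is uniform and $\theta\le1/(n-1)$. The gap of $\tilde P$ is $2\alpha$, and that of $\hat P$ is at least $\alpha$. Hence $\theta/\gamma\to0$ as $n\to\infty$. Moreover, $h_i$ tends to $1/2$ and $1/4$ on the two blocks, and $p_{ii}^{(0,2)}-h_i^2\to0$. Theorem 1(b) gives the following limits.

| | HPC | GIC | HIM |
|---|---|---|---|
| Exact threshold, and formula (3) | $8/3$ | $20/7$ | $36/13$ |
| Formula of [3] | $8/3$ | $8/3$ | $44/17$ |

Thus GIC and HPC need not have the same threshold. The mean-field formulas also put HIM and HPC in the wrong order here, since $44/17<8/3<36/13$.

### The order of the error is optimal

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. For all $g\ge10$ and $1/g\le\alpha\le1/10$, there are connected weighted uniform hypergraphs $H,H'$ of order $g$ with equal values of $\tilde N$, $\theta$, $\theta^{(1,1)}$ and $\theta^{(0,2)}$. For each of the five rules, both have $\gamma\in[\alpha/2,2\alpha]$ and $\tilde Nb^\circ\ge1$, while*

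$$r^*(H')=r^\circ,\qquad \Big|\frac{r^*(H)}{r^\circ}-1\Big|\ge\frac{c_0}{g\alpha}.$$

Consequently, no function of the statistics used in [3] has a worst-case relative error of smaller order than $1/(g\gamma)$ in this range. Taking $\alpha=1/g$ shows that large groups alone do not make the closed forms asymptotically exact.

### Short walks refine the thresholds on sparse hypergraphs

When orders and hyperdegrees are both small, $\theta$ need not be small. Early meetings can then be included in the weights. For $S\ge0$, define the probability vector

$$\omega_i^{(S)}\propto\pi_i\sum_{j\ne i}p_{ij}\Pr(\mathcal T_{ij}>S).$$

At $S=0$ this is $\omega^\circ$. Local escape probabilities play a similar role in the study of mean meeting times [15,17]. The following bound needs no random graph model or degree condition.

**Theorem 3.** *For every connected weighted hypergraph, each rule and every $S\ge0$,*

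$$\sum_i|\omega_i-\omega_i^{(S)}|\le\frac C\gamma\Big(e^{-2\gamma S}+\frac{S+\gamma^{-1}\log\tilde N}{\tilde N}\Big),\tag{4}$$

*where $C$ is absolute. Replacing $\omega$ by $\omega^{(S)}$ in (1) changes $b^*$ and $c^*$ by at most $7/g$ times this bound.*

If $\gamma$ is bounded below and $\tilde N\to\infty$, walks of duration $O(\log(1/\epsilon))$ therefore determine the weights to accuracy $\epsilon$.

### Comparison between the updating rules

GMC had the lowest threshold in the examples of [3], and a similar ranking was found numerically in a related model [9]. On uniform hypergraphs it holds without approximation.

**Theorem 4.** *Suppose that some hyperedge is not the whole population. Then $1<r^*_{\rm GMC}\le r^*_{\rm HPC}$ and $1<r^*_{\rm HIM}\le r^*_{\rm GIC}$. If the hypergraph is also uniform, then*

$$r^*_{\rm GMC}\le r^*_{\rm HDB}\le r^*_{\rm HIM}\le r^*_{\rm HPC}=r^*_{\rm GIC}.$$

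*Over such uniform hypergraphs of order $g$, the infima of these five thresholds are $1$, $g/2$, $(g+1)/2$, $g$ and $g$. None is attained.*

## Conclusion

Under weak selection, the accuracy of closed-form cooperation thresholds is controlled by the mean return probability, the smallest order and the spectral gap. Three mean-field formulas hold within the resulting bounds. The two rules that allow self-copying require the extra factor $1-h_i$ when orders are mixed. We have not optimized the absolute constants, which are too large to certify the small numerical examples of [3].

## Methods

Below, $C$ denotes an absolute constant that may change from line to line. Time integrals run over $[0,\infty)$ unless limits are shown.

### Elementary properties of the walks

Write $\langle x,y\rangle=\sum_i\pi_ix_iy_i$, with norm $\|x\|$, and $\|x\|_1=\sum_i\pi_i|x_i|$. Let $\mathbf 1_l$ be the indicator of vertex $l$, and put $L=I-P$. On vectors of mean zero, the spectrum of $L$ lies in $[\gamma,2]$.

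With $\mu_e=w_eg_e/\sum_jk_j$, we have

$$\langle x,\hat Py\rangle=\sum_e\mu_e\bar x_e\bar y_e,\tag{5}$$

so the spectrum of $\hat P$ lies in $[0,1]$. All entries of $\hat P$ are at most $1/g$, and $(1-1/g)\tilde p_{ij}\le\hat p_{ij}\le\tilde p_{ij}$ for $i\neq j$. In particular, the gaps of the two walks differ by a factor of at most two. Also, $\pi_i\vartheta_i=\|\tilde P\mathbf 1_i\|^2\ge\pi_i^2$. These facts give

$$\max(\pi_i,\vartheta_i/4)\le p^{(0,2)}_{ii}\le h_i\le1/g,\qquad p^{(1,1)}_{ii}\le1/g,\qquad \pi_i\le\vartheta_i.\tag{6}$$

On a uniform hypergraph, $\hat P=I/g+(1-1/g)\tilde P$. The two walks then have the same $\tau_i$, and

$$h_i=1/g,\qquad p^{(1,1)}_{ii}=(1-1/g)\vartheta_i,\qquad p^{(0,2)}_{ii}=g^{-2}+(1-1/g)^2\vartheta_i.\tag{7}$$

We will also use the following normalization bound. Suppose two nonzero nonnegative vectors have $\ell^1$ distance $d$. After each is scaled to sum to one, their distance is at most $2d$ divided by either of the original sums.

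### Representation of meeting times

Let $L_1,L_2$ denote $L$ acting on the two arguments of $\tau(i,j)$. First-step analysis gives

$$(L_1+L_2)\tau(i,j)=2-2\tau_i\mathbf 1_{\{i=j\}}.\tag{8}$$

This is the meeting-time system of [2], written as a Sylvester equation with a diagonal correction (compare [10]). Put $m_i=\sum_j\pi_j\tau(i,j)$ and $T=\sum_i\pi_im_i$. Averaging (8) over $j$, and then over $i$, yields

$$(Lm)_i=2-2\pi_i\tau_i,\qquad\sum_i\pi_i^2\tau_i=1.\tag{9}$$

Let $u^l_t=e^{-tL}(\mathbf 1_l-\pi_l)$. Center (8) in both arguments and invert $L_1+L_2$. This gives

$$\tau(i,j)=m_i+m_j-T-2\sum_l\tau_l\int u^l_t(i)u^l_t(j)\,dt.\tag{10}$$

Set $K_{il}=2\int u^l_t(i)^2dt$ and $Z_l=\int u^l_t(l)\,dt\le1/\gamma$. Since $\tau(i,i)=0$ and $\|u^l_t\|^2=\pi_lu^l_{2t}(l)$, we obtain

$$2m_i-T=\sum_lK_{il}\tau_l,\qquad \sum_i\pi_iK_{il}=\pi_lZ_l,\qquad T=\sum_l\pi_l\tau_lZ_l.\tag{11}$$

Combining (10) and (11),

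$$\tau(i,j)=\sum_l\tau_l\int\big(u^l_t(i)-u^l_t(j)\big)^2dt\le2m_i+2m_j.\tag{12}$$

### Derivation of the exact condition

Let each vertex revise at rate one, or at rate two for HPC. This does not change fixation probabilities, and the neutral copying rates become $p_{ij}$.

The drift of $\langle1,s\rangle$ vanishes at $\delta=0$. Differentiating the entries of Table 1 gives its derivative $Q(s)$ at $\delta=0$:

- For HDB and HIM, $Q=\langle f,s\rangle-\langle Pf,Ps\rangle$.
- For HPC, $Q=\frac12\sum_{i,j}\pi_ip_{ij}(f_j-f_i)(s_j-s_i)$.
- For GIC, $Q=\langle f,s\rangle-\sum_e\mu_e\bar f_e\bar s_e$.
- For GMC, $Q=\sum_e\mu_e\bar f_e\bar s_e-\langle\hat Pf,\tilde Ps\rangle$, using $\sum_{i\in e}\bar s_{e\setminus i}=g_e\bar s_e$.

Since $f=(r\hat P-I)s$, equation (5) shows that

$$Q(s)=\langle(r\hat P-I)s,\,RLs\rangle .$$

Here $R=I+P$ for HDB and HIM, $R=I$ for HPC and GIC, and $R=\hat P$ for GMC.

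The expected time integral of the drift equals $\rho_{\rm C}-1/N$. The drift vanishes in the absorbing states, and expected occupation times of the other states are smooth in $\delta$. Therefore

$$\rho_{\rm C}=\frac1N+\delta\,\mathbb E_0\!\int Q(s(t))\,dt+O(\delta^2),$$

where $\mathbb E_0$ refers to neutral drift.

Under neutral drift, ancestral lines are coalescing walks. Two distinct ancestors at time zero have different strategies with probability $2/N$. Hence $\mathbb E_0\int(s_i-s_j)^2dt=\tau(i,j)/N$. The quadratic form $Q$ is unchanged by adding a constant to $s$, so it is a linear combination of the squares $(s_i-s_j)^2$. By (12),

$$\mathbb E_0\!\int Q(s(t))\,dt=\frac1N\sum_l\tau_l\int Q(u^l_t)\,dt .$$

Fix $l$ and write $u_t=u^l_t$. If $A$ is self-adjoint, then $\frac d{dt}\langle u_t,Au_t\rangle=-2\langle u_t,ALu_t\rangle$. If also $A1=a1$, integration gives

$$2\int\langle u_t,ALu_t\rangle\,dt=\pi_l(A_{ll}-a\pi_l).$$

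We apply this to $A=R$ and $A=\hat PR$. Both are self-adjoint, except possibly $\hat PR$ for HDB on a non-uniform hypergraph. This proves (1), with $\xi=0$, in all other cases.

In the remaining case, $P=\tilde P$. Write $\hat P=P+E$ and apply the identity to $A=\hat P+P^2$. Since $\pi_lp^{(1,1)}_{ll}=\pi_l\vartheta_l+\langle Eu_0,Pu_0\rangle$, we obtain (1) with

$$\pi_l\xi_l=2\int\langle Eu_t,PLu_t\rangle\,dt-\langle Eu_0,Pu_0\rangle.\tag{13}$$

To prove (2), note that $E$ is self-adjoint, has zero row sums, and has off-diagonal entries in $[-p_{ij}/g,0]$. Thus $0\le E\le L/g$ as quadratic forms. Split $u_t=e^{-t}u_0+v_t$. For an eigenvalue $\ell\in(0,2]$ of $L$,

$$\int\ell(e^{-t\ell}-e^{-t})^2dt=\frac{(1-\ell)^2}{2(1+\ell)}\le\frac{(1-\ell)^2}2,\qquad \int\ell\big((1-\ell)\ell e^{-t\ell}\big)^2dt\le2(1-\ell)^2 .$$

By Cauchy–Schwarz for the form $E$, the contribution of $Ev_t$ to (13) has absolute value at most $(2/g)\|Pu_0\|^2\le2\pi_l\vartheta_l/g$.

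The rest of (13) equals $-\langle PE\mathbf 1_l,(I+L)^{-1}Pu_0\rangle$. Separating the diagonal entry $E_{ll}=h_l\le1/g$ from the other entries gives $\|PE\mathbf 1_l\|\le(2/g)\|P\mathbf 1_l\|$. This part is therefore also at most $2\pi_l\vartheta_l/g$ in absolute value, which proves (2).

### Proof of Theorem 1

Put $\varepsilon=\theta/\gamma$. For part (a) we may assume $\varepsilon\le1/896$, since its left side is at most 2.

Let $\lambda_i=1-p_{ii}\in[1/2,1]$ and $a_i=\tau_i/\lambda_i$. Let $W$ be the off-diagonal part of $P$, so that $L=\operatorname{diag}(\lambda)-W$. The matrix $W$ is self-adjoint and satisfies $0\le W\le\tilde P$ entrywise. Hence

$$\|W\mathbf 1_l\|^2\le\pi_l\vartheta_l.\tag{14}$$

We will prove

$$\|a-T\|_1\le C\varepsilon T.\tag{15}$$

Part (a) then follows by normalizing the vectors $(\pi_i\tau_i/T)$ and $(\pi_i\lambda_i)$, since the second has sum at least $1/2$.

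**Step 1: isolate the diagonal of $K$.** By the spectral theorem, $u^l_t(l)=\int e^{-t\ell}d\nu_l(\ell)$ for a positive measure $\nu_l$ on $[\gamma,2]$. Its mass is $1-\pi_l$ and its first moment is $\lambda_l$. Since $(L-\lambda_l)\mathbf 1_l=-W\mathbf 1_l$, inequality (14) gives $\int(\ell-\lambda_l)^2d\nu_l\le\vartheta_l$.

Jensen's inequality gives $u^l_t(l)\ge(1-\pi_l)e^{-t\lambda_l/(1-\pi_l)}$, and so $K_{ll}\ge(1-\pi_l)^3/\lambda_l$. Next, integrate the identity

$$\frac1\ell=\frac1{\lambda_l}-\frac{\ell-\lambda_l}{\lambda_l^2}+\frac{(\ell-\lambda_l)^2}{\lambda_l^2\ell}$$

against $\nu_l$. This gives $Z_l\le(1-2\pi_l)/\lambda_l+4\vartheta_l/\gamma$. Consequently,

$$D_l:=Z_l-\frac{(1-\pi_l)^3}{\lambda_l}\le2\pi_l+\frac{4\vartheta_l}\gamma\le\frac{8\vartheta_l}\gamma.\tag{16}$$

By (11),

$$z_i:=2m_i-T-(1-\pi_i)^3a_i\ge0,\qquad \|z\|_1=\sum_l\pi_l\tau_lD_l.\tag{17}$$

Since $\pi_i\le1/2$, this implies $\tau_i\le a_i\le16m_i$.

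**Step 2: show that $m$ is nearly constant.** Define

$$m^+_i=m_i+2\pi_ia_i,\qquad Y=\sum_l\pi_la_l\sqrt{\pi_l\vartheta_l}.$$

By (6) and (9), $Y\ge1$ and $\|m^+-m\|_1\le4$. Equation (9) also gives

$$Lm^+=2-2\sum_l\pi_la_lW\mathbf 1_l .$$

The left side has mean zero, and centering cannot increase the norm. Thus (14) gives $\|Lm^+\|\le2Y$. The mean of $m^+$ is within 4 of $T$, so

$$\|m^+-T\|\le4+2Y/\gamma\le10Y/\gamma .$$

Next, (9) implies $\lambda_lm_l\le2+(Wm^+)_l$. We have $W1=\lambda$, and (14) gives $|(Wx)_l|\le\sqrt{\vartheta_l/\pi_l}\,\|x\|$ for every $x$. Hence

$$m_l\le T+4+20\frac Y\gamma\sqrt{\vartheta_l/\pi_l}\le T+28\frac Y\gamma\sqrt{\vartheta_l/\pi_l}.$$

Insert this bound and $a_l\le16m_l$ into the definition of $Y$. Using $\pi_l\le\vartheta_l$, we get $Y\le16T\theta+448\varepsilon Y$. Therefore $1\le Y\le32T\theta$. With $\eta=m^+/T-1$, it follows that

$$\frac12\le\frac1\gamma\le32\varepsilon T,\qquad\|\eta\|\le320\varepsilon,\qquad\langle\eta,L\eta\rangle\le\frac{\|L\eta\|^2}\gamma\le64^2\gamma\varepsilon^2.\tag{18}$$

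In particular, $\|m-T\|_1\le C\varepsilon T$ and $\|m\|\le\|m^+\|\le2T$.

**Step 3: control the exceptional vertices.** Let $U=\{i:\eta_i\ge1\}$. Outside $U$ we have $\tau_l\le32T$, so (16) gives

$$\sum_{l\notin U}\pi_l\tau_lD_l\le256\,\varepsilon T.\tag{19}$$

To handle $U$, start two walks $X,X'$ at a common vertex drawn from $\pi$, and let them move independently without coalescing. Let $\sigma$ be the first time that $X$ is in $U$. Let $\zeta$ be an independent exponential time of rate $2\gamma$.

We first bound $\Pr(\sigma<\zeta)$ by the standard Dirichlet-principle argument [18]. Put $\phi_i=\Pr(\sigma<\zeta\mid X_0=i)$ and $A=I+L/(2\gamma)$. Then $A\phi=0$ outside $U$, while $\phi=1$ and $A\phi\ge0$ on $U$. Hence

$$\Pr(\sigma<\zeta)=\langle1,A\phi\rangle=\langle\phi,A\phi\rangle\le\langle\eta,A\phi\rangle .$$

Cauchy–Schwarz for the form $A$, together with (18), yields

$$\Pr(\sigma<\zeta)\le\langle\eta,A\eta\rangle\le C\varepsilon^2.\tag{20}$$

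Since $1/\ell\le2/(\ell+\gamma)$ on the support of $\nu_l$, we have $Z_l\le4\int e^{-2\gamma t}(e^{-2tL})_{ll}\,dt$. Reversibility gives $\Pr(X_t=X'_t=l)=\pi_l(e^{-2tL})_{ll}$. Therefore

$$\sum_{l\in U}\pi_l\tau_lZ_l\le4\,\mathbb E\int_{\sigma\wedge\zeta}^{\zeta}\tau_{X_t}\mathbf 1_{\{X_t=X'_t\}}\,dt .$$

By (8), the process

$$\tau(X_t,X'_t)-\int_0^t\big(2\tau_{X_v}\mathbf 1_{\{X_v=X'_v\}}-2\big)\,dv$$

is a martingale. Stop it at $\sigma\wedge\zeta$ and at $\zeta$, and use $\tau\ge0$ and $2\mathbb E\zeta=1/\gamma$. This gives

$$2\,\mathbb E\int_{\sigma\wedge\zeta}^{\zeta}\tau_{X_t}\mathbf 1_{\{X_t=X'_t\}}\,dt\le\mathbb E\big[\tau(X_\zeta,X'_\zeta);\,\sigma<\zeta\big]+\frac1\gamma\le4\|m\|\sqrt{\Pr(\sigma<\zeta)}+\frac1\gamma .$$

The last step uses (12), Cauchy–Schwarz, and the fact that $X_\zeta$ and $X'_\zeta$ both have law $\pi$. By (18) and (20), the right side is at most $C\varepsilon T$. As $D_l\le Z_l$, equations (17) and (19) now give $\|z\|_1\le C\varepsilon T$.

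Finally,

$$a_i-T=2(m_i-T)-z_i+\big(1-(1-\pi_i)^3\big)a_i .$$

The $\|\cdot\|_1$ norm of the last term is at most $3\sum_i\pi_i^2a_i\le6\le C\varepsilon T$. This proves (15) and part (a).

**Step 4: pass to the thresholds.** By (6), each of $b_i$ and $c_i$ varies over an interval of length at most $3/g$. By (a), replacing $\omega$ with $\omega^\circ$ changes their averages by at most $C\varepsilon/g$. For HDB we have $\omega^\circ=\pi$, and (2) gives

$$\sum_i\omega_i|\xi_i|\le\frac4g\Big(\theta+\sum_i|\omega_i-\pi_i|\Big)\le\frac{C\varepsilon}g .$$

This proves (b).

For every rule, (6) shows that $c_i\ge b_i\ge\vartheta_i/4-2\pi_i$. Since $\pi_i/2\le\omega^\circ_i\le2\pi_i$, we obtain

$$c^\circ\ge b^\circ\ge\theta/8-4/\tilde N .$$

If $\tilde Nb^\circ\ge1$, then $c^\circ\ge b^\circ\ge\theta/40$. By (b), both $b^*/b^\circ$ and $c^*/c^\circ$ are within $C/(g\gamma)$ of one. Enlarging $C$ proves (c). ∎

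### Proof of Theorem 2

**Construction.** Take four blocks, each of size at least $g$, and draw a random $g$-set as follows. With probability $1-\beta$, choose a uniform block and a uniform $g$-subset of it. With probability $\beta$, choose a uniform ordered pair of distinct blocks, and take uniform subsets of sizes $\lfloor g/2\rfloor$ and $\lceil g/2\rceil$ from them. The weight of a hyperedge is its probability.

Choose $\beta\le2\alpha$ so that $\alpha=2\beta\lfloor g/2\rfloor\lceil g/2\rceil/(g(g-1))$. Each block has $\pi$-mass $1/4$. With probability $1-\alpha$, the walk $\tilde P$ moves to a uniform other vertex of its block. Otherwise it moves to a uniform vertex of a uniform other block. Its gap is $4\alpha/3$, and the gap of $\hat P$ is $1-1/g$ times this. In a block of size $n$,

$$\pi_i=\frac1{4n},\qquad\vartheta_i=\frac{(1-\alpha)^2}{n-1}+\frac{\alpha^2}{3n}.$$

Let $H$ have two blocks of size $n_A=3g$ (type $A$) and two of size $n_B=6g$ (type $B$). Let $H'$ have four blocks of size $4g$, with parameter $\alpha'$ in place of $\alpha$. Both have $\tilde N=16g$.

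At $\alpha'=\alpha$, convexity of $y\mapsto y/(1-y)$ gives $\theta(H')\le\theta(H)$. At $\alpha'=\alpha/2$, the bounds $1/g\le\alpha\le1/10$ give

$$4g\,\theta(H')\ge(1-\alpha/2)^2\ge(1-\alpha)^2+\frac1{3g-1}+\frac{\alpha^2}3\ge4g\,\theta(H).$$

Hence some $\alpha'\in[\alpha/2,\alpha]$ makes the values of $\theta$ equal. By (7), the other statistics and $r^\circ$ then agree as well. Since $H'$ is vertex-transitive, its weights $\omega_i$ are uniform, and $r^*(H')=r^\circ$.

We have $\tilde N\theta\ge3.24$, so $\tilde Nb^\circ\ge0.81\cdot3.24-1>1$ for GMC. For the other rules, $\tilde Nb^\circ\ge\tilde N/g-2=14$.

**Remeeting times in $H$.** It suffices to work with $\tilde P$. Let $t_A$ be the value of $\tau(i,j)$ for two distinct vertices in one type $A$ block. Let $o_A$ be its mean when $i$ has type $A$ and $j$ lies in a uniform other block. Then

$$t_A=1+\alpha o_A+(1-\alpha)\frac{n_A-2}{n_A-1}t_A,\qquad \tau_A=1+\alpha o_A+(1-\alpha)t_A .$$

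Put $d_A=(1-1/n_A)t_A$ and $\kappa_A=(n_A-\alpha)/(n_A-1)^2$. These equations become

$$(\alpha+\kappa_A)d_A=1+\alpha o_A,\qquad\tau_A=n_A\kappa_Ad_A .$$

The same holds for type $B$.

When two walks from different blocks first share a block, the mean remaining value of $\tau$ is $d_A$ or $d_B$, according to that block's type. The motion between blocks is invariant under all permutations of the blocks. Thus $o_A-o_B=(2\varrho-1)(d_A-d_B)$ for some probability $\varrho$. Subtracting the equations for the two types gives

$$(\chi+\kappa_A)d_A=(\chi+\kappa_B)d_B,\qquad\chi=2\alpha(1-\varrho)\in[0,2\alpha].$$

It follows that

$$\frac{\tau_B}{\tau_A}=\frac{G(1/n_A)}{G(1/n_B)},\qquad G(y)=y+\chi\frac{(1-y)^2}{1-\alpha y}.$$

On $[0,1]$ we have $G'\ge1-2\chi\ge0.6$. Also, $G(1/n_B)\le13\alpha/6$. Hence $\tau_B/\tau_A\ge1+1/(22g\alpha)$. The total $\omega$-weight of type $B$, namely $w=\tau_B/(\tau_A+\tau_B)$, therefore satisfies

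$$w-\frac12\ge\frac1{110\,g\alpha}.$$

**Thresholds in $H$.** Direct expansion gives

$$\frac{r^*}{r^\circ}-1=\Big(w-\frac12\Big)\frac{c_Bb_A-c_Ab_B}{c^\circ b^*}.$$

Let $\Delta=\pi_A-\pi_B=1/(24g)$. All local costs and benefits are positive, $c_A<c_B$, and $\vartheta_A-\vartheta_B\ge3.24\Delta$.

For HDB, HIM and GMC, equation (7) gives $b_A-b_B\ge(0.81\cdot3.24-2)\Delta\ge\Delta/2$. Thus $c_Bb_A-c_Ab_B\ge c_B\Delta/2$. For HPC and GIC, $|c_Bb_A-c_Ab_B|=(1-1/g)\Delta\ge c_B\Delta/2$.

Since $c^\circ\le c_B$ and $b^*\le2/g$, we obtain $|r^*/r^\circ-1|\ge(w-\frac12)/96$ for every rule. ∎

### Proof of Theorem 3

Put $y_i=\sum_{j\ne i}p_{ij}\Pr(\mathcal T_{ij}>S)$. For independent walks $X,X'$ started at $i,j$, the Markov property gives

$$\tau(i,j)=2\,\mathbb E\min(\mathcal T_{ij},S)+\mathbb E\big[\tau(X_S,X'_S);\,\mathcal T_{ij}>S\big].$$

Now draw the starting pair from $\pi_ip_{ij}$. Then

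$$\sum_i\pi_i|\tau_i-Ty_i|\le1+2S+\mathbb E\,|\tau(X_S,X'_S)-T| .$$

The pair $(X_S,X'_S)$ has law $\pi_i(Pe^{-2SL})_{ij}$, with both marginals equal to $\pi$. For every vector $x$,

$$\mathbb E\,|x(X_S)\,x(X'_S)|=\langle|x|,Pe^{-2SL}|x|\rangle\le\|x\|_1^2+e^{-2\gamma S}\|x\|^2.\tag{21}$$

We have $\|u^l_t\|_1\le\min(2\pi_l,\sqrt{\pi_l}\,e^{-\gamma t})$. Splitting the time integral at $\log(1/\pi_l)/(2\gamma)$ gives

$$J:=\sum_l\pi_l\tau_l\int\|u^l_t\|_1\,dt\le\frac1\gamma\sum_l\pi_l^2\tau_l\Big(1+\log\frac1{\pi_l}\Big)\le\frac{1+\log M}\gamma .$$

The last step is Jensen's inequality for the probability vector $(\pi_l^2\tau_l)$.

By (9), $m-T=-2\sum_l\pi_l\tau_l\int u^l_t\,dt$, so $\|m-T\|_1\le2J$. By (11), $2\sum_l\tau_l\int\|u^l_t\|^2dt=T$. Applying these facts and (21) to (10) yields

$$\sum_i\pi_i|\tau_i-Ty_i|\le1+2S+8J+Te^{-2\gamma S}.$$

Equation (11) also gives $T\le M/\gamma$. After normalization,

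$$\sum_i|\omega_i-\omega_i^{(S)}|\le\frac2\gamma e^{-2\gamma S}+\frac2M\Big(1+2S+\frac{8(1+\log M)}\gamma\Big).\tag{22}$$

It remains to bound $M$ from below. Two independent stationary walks coincide initially with probability $1/\tilde N$, and they enter the diagonal at mean rate at most $2/\tilde N$. They therefore meet by time $t$ with probability at most $(1+2t)/\tilde N$. Since $\tilde N\ge2$, integration gives $T\ge(\tilde N-1)^2/(2\tilde N)\ge\tilde N/8$. Thus $M\ge\gamma\tilde N/8$.

Considering $M\le\tilde N$ and $M>\tilde N$ separately, we obtain $(1+\log M)/M\le8(1+\log\tilde N)/(\gamma\tilde N)$. Substitution in (22) proves (4).

The last assertion follows because $b_i$ and $c_i$ each vary by at most $3/g$, and $|\xi_i|\le4/g$. ∎

### Proof of Theorem 4

Fix a replacement walk and put $x_n=\sum_i\omega_i\big((\hat P^n)_{ii}-\pi_i\big)$ for $n=0,1,2$. These are moments of a positive measure that charges every eigenvalue of $\hat P$ on mean-zero vectors. Those eigenvalues lie in $[0,1)$.

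They are not all zero. Otherwise, by (5), every hyperedge average would equal the $\pi$-average, and every hyperedge would be the whole population. Hence

$$x_0>x_1>x_2>0,\qquad x_1^2\le x_0x_2 .$$

The function $\psi(a)=(ax_0+x_1)/(ax_1+x_2)$ is therefore nondecreasing on $[0,\infty]$ and greater than one.

With the weights of $\tilde P$, equation (1) gives $r^*_{\rm GMC}=\psi(0)$ and $r^*_{\rm HPC}=\psi(\infty)$. With the weights of $\hat P$, it gives $r^*_{\rm HIM}=\psi(1)$ and $r^*_{\rm GIC}=\psi(\infty)$. This proves the first assertion.

On a uniform hypergraph the two sets of weights coincide. Moreover, $I+\tilde P=((g-2)I+g\hat P)/(g-1)$, so $r^*_{\rm HDB}=\psi(1-2/g)$. This proves the ranking.

In the uniform case, (9) gives $x_0=1-1/M$ and $x_1=1/g-1/M$. Thus $x_0>gx_1$, and $\psi(a)>(ag+1)/(a+1)$, including in the limit $a=\infty$. These are the stated lower bounds.

To approach them, take $n\ge2$ disjoint hyperedges of order $g$ and weight one, and add weight $\epsilon$ to every $g$-set of their vertices. This hypergraph is connected and vertex-transitive, so $\omega$ is uniform. Letting $\epsilon\to0$ and then $n\to\infty$ gives $x_0\to1$ and $x_1,x_2\to1/g$. Hence $\psi(a)\to(ag+1)/(a+1)$. ∎
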